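# The Optimal Error Constant per Gradient of Runge–Kutta Langevin Monte Carlo Is $4/(3\pi^4)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Runge–Kutta methods approximate the overdamped Langevin dynamics with strong order $3/2$ using gradients only. Yang and Wang (2026) lowered the cost of Runge–Kutta Langevin Monte Carlo from three gradients per step to two. We ask how much accuracy one gradient evaluation can buy, and we find the exact answer. With $N$ gradients on $[0,T]$, the mean-square error of a Runge–Kutta method is $\gamma\,\Sigma(U)(T/N)^3$ to leading order, where $\Sigma(U)$ does not depend on the method and $\gamma$ does not depend on the potential $U$. No convexity is needed. The two-gradient scheme has $\gamma=2/15$. For every number of stages we construct a method with the least possible $\gamma$. This least value strictly *decreases* with the number of stages, and its limit is $4/(3\pi^4)$. In high dimension no algorithm has a smaller constant, even if it is adaptive, sees the whole Brownian path and receives the full Hessian with every gradient. If each query also returns $\nabla\Delta U$, the optimal constant is exactly $1/(3\pi^4)$.

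## 1. Introduction

Langevin Monte Carlo (LMC) algorithms sample from $\pi(\mathrm dx)\propto e^{-U(x)}\mathrm dx$ on $\mathbb R^d$ by discretizing the stochastic differential equation (SDE)

$$
\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad X_0=0, \tag{1}
$$

where $W$ is a standard Brownian motion. Any other deterministic starting point can be moved to the origin. The dominant cost is usually the evaluation of $\nabla U$.

For smooth potentials the Euler method has strong order one. Order $3/2$ is reached by the Taylor scheme, which needs $\nabla^2U$ and $\nabla\Delta U$ (Kloeden and Platen, 1992; Sabanis and Zhang, 2019). Li et al. (2019) avoided these derivatives with SRK-LD, a three-gradient scheme from Milstein and Tretyakov (2004). Yang and Wang (2026) analyzed a family of Runge–Kutta LMC (RKLMC) methods beyond log-concavity. They singled out its two-gradient member RKLMC-2G, whose coefficients are those of the SRA1 scheme of Rößler (2010). They left the best choice of parameters for their three-gradient members, RKLMC-3G, to future work.

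A cheaper step need not give a cheaper algorithm, because the stepsize required for a given accuracy depends on the error constant. This suggests the following question.

**(Q1).** *For a fixed total number of gradients, which Runge–Kutta method of order $3/2$ is the most accurate, and is two the best number of stages?*

Error constants have been studied from several directions. Debrabant and Rößler (2009) minimized weak error coefficients, and Jin (2025) derived asymptotic error distributions for first-order Runge–Kutta methods. The work closest to (Q1) is that of Foster, dos Reis and Strange (2024). They improved on SRA1, still with two evaluations per step, by approximating $\int W_t\otimes W_t\,\mathrm dt$ more accurately. We are not aware of a result that identifies the optimal constant for a given number of stages.

Even a full answer to (Q1) leaves room for other ideas, such as reusing old gradients, adapting to the Brownian path or computing Hessians.

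**(Q2).** *Can any algorithm extract more accuracy from the same number of queries?*

Classical optimality results for SDEs limit the information about the *Brownian motion* (Clark and Cameron, 1980; Newton, 1991; Müller-Gronbach, 2004; Dickinson, 2007). The lower bound of Cao, Lu and Wang (2021) for the underdamped dynamics counts gradients, but it also limits Brownian information, and it determines only the rate. In (Q2) the Brownian path is free, and we ask for the exact constant.

Both questions concern the mean-square error. This is the error that strong schemes are designed to control. Yang and Wang measure it in their experiments and use it to prove their Wasserstein bound, and it governs coupled simulations such as multilevel Monte Carlo (Giles, 2008). The error in law can be smaller (Chen et al., 2026), and we make no optimality claim about it.

**Contributions.**

- We compute the leading mean-square error of a general class of Runge–Kutta methods, with a non-asymptotic remainder (Theorem 2.2). All members of the Yang–Wang family have the same leading error at a given stepsize, so tuning their parameters cannot reduce it.
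- For each $s\ge2$ we give an optimal $s$-stage method (Theorem 2.3). With two gradients, its leading mean-square error is $3.26$ times smaller than that of RKLMC-2G. At equal total cost, the ratio increases to $\pi^4/10\approx9.74$ as $s\to\infty$.
- We prove that the limiting constant $4/(3\pi^4)$ is optimal among all algorithms in high dimension. Hessians do not improve it, while access to $\nabla\Delta U$ divides it by exactly four (Theorem 2.4 and Corollary 2.5).

Section 2 presents the methods and the results, and Section 3 outlines the proofs. Section 4 compares the constants of specific schemes, and Section 5 concludes. Complete proofs are in the appendices.

## 2. Main Results

### 2.1. Notation

We write $|\cdot|$ for the norm of a Euclidean space or of $L^2(0,1)$. The spectral norm of a matrix or tensor is $\|\cdot\|$, and the Frobenius (Hilbert–Schmidt) norm is $\|\cdot\|_F$. The rank-one operator $\langle g,\cdot\rangle g$ is written $g\otimes g$.

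Fix $T>0$. For an integer $m\ge T$, put $h=T/m$ and $t_n=nh$. For $g\in L^2(0,1)$ let

$$
I_n(g)=\int_{t_n}^{t_{n+1}}g\Big(\frac{t-t_n}{h}\Big)\,\mathrm dW_t .
$$

With $z(\tau)=1-\tau$, the usual increments are $\Delta W_{n+1}=I_n(1)$ and $\Delta Z_{n+1}=\int_{t_n}^{t_{n+1}}(W_t-W_{t_n})\,\mathrm dt=hI_n(z)$.

Let $K$ be the covariance operator of the Brownian bridge, with kernel $\min(\tau,\tau')-\tau\tau'$. Then

$$
K=\sum_{k\ge1}\lambda_k\,\psi_k\otimes\psi_k,\qquad \lambda_k=\frac1{\pi^2k^2},\qquad \psi_k(\tau)=\sqrt2\sin(k\pi\tau).
$$

In particular $\operatorname{tr}K=1/6$ and $\|K\|_F^2=1/90$. Finally, set

$$
c_*=\frac4{3\pi^4}.
$$

### 2.2. Runge–Kutta LMC Algorithms

An $s$-stage method is specified by real numbers $w_i,a_{ij},\vartheta$ and functions $g_1,\dots,g_s\in L^2(0,1)$. Starting from $Y_0=0$, it computes

$$
\begin{aligned}
\Phi_i&=Y_n-h\sum_{j<i}a_{ij}\nabla U(\Phi_j)+\sqrt2\,I_n(g_i),\qquad i=1,\dots,s,\\
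Y_{n+1}&=Y_n-h\sum_{i=1}^sw_i\nabla U(\Phi_i)-\vartheta h^2\,\nabla\Delta U(Y_n)+\sqrt2\,\Delta W_{n+1}.
\end{aligned}\tag{2}
$$

Our main interest is in *gradient-only* methods, for which $\vartheta=0$. The parameter $\vartheta$ serves to measure the value of knowing $\nabla\Delta U$. We call the method *admissible* if it satisfies the order conditions

$$
\sum_iw_i=1,\qquad \sum_{i}\sum_{j<i}w_ia_{ij}=\frac12,\qquad \sum_iw_ig_i=z,\qquad \sum_iw_i|g_i|^2+\vartheta=\frac12. \tag{3}
$$

The second condition forces $s\ge2$. The weights may be negative. For $\vartheta=0$ and $g_i=b_iz$, these are the conditions of Yang and Wang (2026). Foster et al. (2024) use analogous conditions for splitting methods.

The *error constant* of an admissible method is

$$
c=\|K-R\|_F^2,\qquad R=\sum_{i=1}^sw_i\,(g_i-z)\otimes(g_i-z). \tag{4}
$$

**The cosine methods.** For $s\ge2$ let $\delta_s=\frac1{s-1}\sum_{k\ge s}\lambda_k$ and $\tau_i=(i-\frac12)/s$. Take $\vartheta=0$ and $w_i=1/s$. Take $a_{i1}=(i-1)/(s-1)$ for $i\ge2$, with all other $a_{ij}$ zero, and

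$$
g_i=z-\sum_{k=1}^{s-1}\sqrt{2(\lambda_k+\delta_s)}\,\cos(k\pi\tau_i)\,\psi_k . \tag{5}
$$

Without $\delta_s$, the vector $I_n(g_i)$ would be the truncated cosine series of the Brownian increment at time $t_n+\tau_ih$. The term $\delta_s$ spreads the variance of the discarded modes evenly over the retained ones. Fourier expansions of Brownian integrals are classical (Kloeden and Platen, 1992). Compensating for the discarded variance is also a known idea in path-integral Monte Carlo (Doll et al., 1985; Predescu and Doll, 2002).

One step needs $s+1$ Gaussian vectors, and stages $2,\dots,s$ can be evaluated in parallel. For $s=2$, put $S_n=I_n(\psi_1)$. The method is then

$$
\begin{aligned}
\Phi_1&=Y_n+\sqrt2\,\Big(\frac{\Delta Z_{n+1}}h-\frac{S_n}{\sqrt6}\Big),\\
\Phi_2&=Y_n-h\nabla U(\Phi_1)+\sqrt2\,\Big(\frac{\Delta Z_{n+1}}h+\frac{S_n}{\sqrt6}\Big),\\
Y_{n+1}&=Y_n-\frac h2\big(\nabla U(\Phi_1)+\nabla U(\Phi_2)\big)+\sqrt2\,\Delta W_{n+1}.
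\end{aligned}
$$

Its noise is generated from independent standard Gaussian vectors $\xi,\xi',\xi''$ by

$$
\Delta W_{n+1}=\sqrt h\,\xi,\qquad \Delta Z_{n+1}=h^{3/2}\Big(\frac\xi2+\frac{\xi'}{2\sqrt3}\Big),\qquad S_n=\sqrt h\,\Big(\frac{2\sqrt2}{\pi}\,\xi+\sqrt{1-\frac8{\pi^2}}\;\xi''\Big).
$$

### 2.3. Main Results

**Assumption 2.1 (Smoothness).** The potential has the form $U(x)=d\,u(x/\sqrt d)$ with $u\in\mathcal C^5(\mathbb R^d)$, where

$$
|\nabla u(0)|\le\ell,\qquad \sup_x\|\nabla^ku(x)\|\le\ell\quad(k=2,3,4,5).
$$

We denote this class by $\mathcal U_d(\ell)$.

Every fixed $\mathcal C^5$ potential with bounded derivatives of orders two to five lies in $\mathcal U_d(\ell)$ for some $\ell$. This asks for one derivative more than Yang and Wang do, and it covers their Gaussian mixture and logistic regression examples. The scaling with $d$ matters only for statements that are uniform in the dimension. We assume neither convexity nor a functional inequality.

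Let $J_{t,r}$ be the Jacobian of the flow along $X$, so that $\partial_rJ_{t,r}=-\nabla^2U(X_r)J_{t,r}$ and $J_{t,t}=I$. Define

$$
\Sigma(U)=2\int_0^T\sum_{j,k=1}^d\mathbb E\,\big|J_{t,T}\,\partial_j\partial_k\nabla U(X_t)\big|^2\,\mathrm dt. \tag{6}
$$

On $\mathcal U_d(\ell)$ we have $\Sigma(U)\le2T\ell^2e^{2\ell T}d$.

**Theorem 2.2 (Exact leading error).** *For every admissible method there is a constant $C$, depending only on the method, $\ell$ and $T$, such that for all $d$, all $U\in\mathcal U_d(\ell)$ and all $h=T/m\le1$,*

$$
\Big|\,\mathbb E|X_T-Y_m|^2-c\,\Sigma(U)\,h^3\Big|\le C\,d\,h^{7/2}.
$$

A gradient-only method uses $N=sm$ gradients in total. Its leading error is therefore $s^3c\,\Sigma(U)(T/N)^3$, and the quantity to minimize is $s^3c$. The next theorem answers (Q1).

**Theorem 2.3 (Optimal methods).** *Every admissible gradient-only method with $s$ stages satisfies*

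$$
c\ \ge\ c_s:=\frac1{\pi^4}\bigg[\sum_{k\ge s}\frac1{k^4}+\frac1{s-1}\Big(\sum_{k\ge s}\frac1{k^2}\Big)^2\bigg].
$$

*The cosine method is admissible and attains equality. The sequence $s^3c_s$ is strictly decreasing, with limit $c_*$.*

*If $\vartheta$ is unrestricted, the least error constant is $c_s'=\pi^{-4}\sum_{k\ge s}k^{-4}$, and $s^3c_s'\to c_*/4$.*

For (Q2) we distinguish three kinds of query at a point $x$:

- A *gradient query* returns $\nabla U(x)$.
- A *second-order query* returns $U(x)$, $\nabla U(x)$ and the full matrix $\nabla^2U(x)$.
- An *extended query* returns these together with $\nabla\Delta U(x)$.

An *$N$-query algorithm* is given the entire path $(W_t)_{t\le T}$ and an independent random seed. It makes $N$ queries and outputs a vector $A\in\mathbb R^d$. Each query point, and the output, may be any measurable function of the path, the seed and the earlier answers.

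**Theorem 2.4 (Lower bound for all algorithms).** *Let $\ell,T>0$ and $\eta\in(0,1)$. There exist $\mu,\sigma,N_0>0$ with the following property. Let $N\ge N_0$ and $d\ge N_0N$. For every algorithm making $N$ second-order queries, there is a potential $U\in\mathcal U_d(\ell)$ with $\nabla U(0)=0$ and $\frac\mu2I\preceq\nabla^2U\preceq\frac{3\mu}2I$ such that*

$$
\Sigma(U)\le\sigma d\qquad\text{and}\qquad \mathbb E|X_T-A|^2\ge(1-\eta)\,c_*\,\sigma d\,\Big(\frac TN\Big)^3 .
$$

*For extended queries the same statement holds with $c_*/4$ in place of $c_*$, provided $d\ge N_0N^2$.*

The hard potentials are strongly convex with condition number at most three, so convexity does not help.

To combine the upper and lower bounds, call $\gamma\ge0$ *attainable* if there are $N$-query algorithms $A_{N,d}$ and numbers $\epsilon_N\to0$ such that

$$
\mathbb E|X_T-A_{N,d}|^2\le\big(\gamma\,\Sigma(U)+\epsilon_Nd\big)\Big(\frac TN\Big)^3 \tag{7}
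$$

for all large $N$, all $d$ and all $U\in\mathcal U_d(\ell)$.

**Corollary 2.5 (The optimal constant).** *For all $\ell,T>0$, the least attainable constant equals $4/(3\pi^4)$ for gradient queries and for second-order queries. It equals $1/(3\pi^4)$ for extended queries.*

The optimality concerns guarantees that hold across the class and across dimensions. An algorithm tailored to a particular potential, or to a small dimension, can do better there.

**Remark 2.6 (Non-Gaussian stages).** Foster et al. (2024) also use stage noises that are nonlinear functionals of each Brownian coordinate. Suppose that the $I_n(g_i)$ in (2) are replaced by odd functionals of this kind, with all moments finite, and that (3) holds with $\vartheta=0$. Then Theorem 2.2 holds with a constant $c\ge c_s$ and remainder $C(dh^{7/2}+h^3)$; see Appendix B. In high dimension such noises therefore do not improve on the cosine methods, even for fixed $s$.

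## 3. Overview of the Error Analysis

In this section and in the appendices we divide $X$, $Y$, $\Phi_i$ and $A$ by $\sqrt d$, keeping their names. With $f=-\nabla u$ and $B=W/\sqrt d$, the SDE becomes

$$
\mathrm dX_t=f(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t .
$$

The stage noises become $b_i=I_n(g_i)/\sqrt d$, and the correction in (2) becomes $\vartheta h^2d^{-1}\Delta f(Y_n)$. Squared errors are divided by $d$.

In Parts 1 and 2 and in Appendix A, a random quantity is $O(h^a)$ if its $L^p$ norm is at most $C_ph^a$ for every $p<\infty$. Here $C_p$ depends only on $p,\ell,T$ and the method, and matrices are measured in spectral norm. We write $\mathbb E_n$ for conditional expectation given the path up to time $t_n$.

**Part 1: One-Step Error.**

Let $\omega_t=B_{t_n+t}-B_{t_n}$ for $0\le t\le h$. The words *even* and *odd* refer to the symmetry $\omega\mapsto-\omega$. For a matrix $M$, set

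$$
\mathcal Q(M,x)=\frac2{d^2}\sum_{j,k}\big\langle\partial_j\partial_kf(x),\,M\,\partial_j\partial_kf(x)\big\rangle .
$$

**Proposition 3.1 (One-step expansion).** *Let $\widehat Y_{n+1}$ be the result of one step of an admissible method started from $X_{t_n}$. Then*

$$
X_{t_{n+1}}-\widehat Y_{n+1}=D_n+r_n+O(h^3),
$$

*where $D_n$ and $r_n$ are functions of $X_{t_n}$ and $\omega$. The term $D_n=O(h^2)$ is even and satisfies $\mathbb E_nD_n=0$. The term $r_n=O(h^{5/2})$ is odd. For every positive semidefinite $M$ determined by the path up to time $t_n$,*

$$
\mathbb E_n\langle D_n,MD_n\rangle=c\,h^4\,\mathcal Q(M,X_{t_n}). \tag{8}
$$

**Part 2: Propagation without Loss in the Constant.**

The usual mean-square convergence theorem loses constant factors. We instead measure the error at time $t$ with the quadratic form $\mathbb E[J_{t,T}^\top J_{t,T}\mid X_t]$. The linearized flow preserves this measure of the error in expectation. The cross term between the accumulated error and $D_n$ is negligible because $D_n$ is centered and even. The contributions (8) therefore add up, which gives Theorem 2.2.

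**Part 3: Low-Rank Approximation with a Prescribed Trace.**

By (3), we have $\sum_iw_i(g_i-z)=0$, so $R$ has rank at most $s-1$. Also $\operatorname{tr}R=\frac12-\vartheta-|z|^2=\frac16-\vartheta$. The design problem thus reduces to the following inequality.

**Proposition 3.2.** *If $R$ is self-adjoint and has rank at most $s-1$, then $\|K-R\|_F^2\ge c_s'$. If moreover $\operatorname{tr}R=\operatorname{tr}K$, then $\|K-R\|_F^2\ge c_s$.*

**Part 4: What $N$ Queries Leave Unknown.**

For the lower bound we perturb a quadratic potential by a small, truncated Gaussian cubic form $\mathcal A$. A Hessian query at $x$ reveals at most the matrix $\mathcal A(x,\cdot,\cdot)$. To first order, $X_T$ depends on $\mathcal A$ through its contraction with $\int X_t\otimes X_t\,\mathrm dt$. The eigenvalues of this matrix decay like $\lambda_k$, and $N$ queries can remove at most $N$ of them. This accounts for

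$$
\sum_{k>N}\lambda_k^2\sim\frac1{3\pi^4N^3}.
$$

The algorithm must also estimate the trace of $\mathcal A$ from $N$ directions. This accounts for a further

$$
\frac1N\Big(\sum_{k>N}\lambda_k\Big)^2\sim\frac1{\pi^4N^3},
$$

a cost that disappears when $\nabla\Delta U$ is available. Appendix C turns this picture into a proof for the nonlinear dynamics, using Gaussian integration by parts.

## 4. Comparison of Error Constants

Suppose that $R=\frac16\phi\otimes\phi$ with $|\phi|=1$. Then (4) gives

$$
c=\frac7{180}-\frac13\langle\phi,K\phi\rangle .
$$

The following schemes all have this form.

- Every Yang–Wang method has $g_i=b_iz$ with $\sum_iw_i(b_i-1)^2=\frac12$. Thus $\phi=\sqrt3\,z$, $\langle\phi,K\phi\rangle=\frac1{15}$ and $c=\frac1{60}$, whatever the parameters.
- SRK-LD has weights $(0,\frac12,\frac12)$ and $g=(0,\,z+6^{-1/2},\,z-6^{-1/2})$. Thus $\phi=1$, $\langle\phi,K\phi\rangle=\frac1{12}$ and $c=\frac1{90}$.
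- The shifted two-stage scheme of Foster et al. (2024), known as ShARK, has weights $(\frac25,\frac35)$ and $g=(z-\frac12,\,z+\frac13)$. Again $\phi=1$ and $c=\frac1{90}$.
- The two-stage cosine method has $\phi=\psi_1$ and $c=\frac7{180}-\frac1{3\pi^2}$.

**Table 1.** Leading constants. The last column is $(s^3c/c_*)^{1/3}$, the asymptotic number of gradients needed for a given accuracy, relative to the optimum.

| Method | $s$ | $s^3c$ | Relative cost |
|---|---|---|---|
| RKLMC-3G | 3 | 0.4500 | 3.20 |
| SRK-LD | 3 | 0.3000 | 2.80 |
| RKLMC-2G (SRA1) | 2 | 0.1333 | 2.14 |
| ShARK | 2 | 0.0889 | 1.87 |
| Cosine | 2 | 0.0409 | 1.44 |
| Cosine | 3 | 0.0271 | 1.26 |
| Cosine | 4 | 0.0226 | 1.18 |
| Cosine | 8 | 0.0174 | 1.08 |
| Optimum over all algorithms | | 0.0137 | 1 |

The entries are evaluations of the formulas above, and no simulations are reported. They describe the regime of small steps. For large steps or nearly Gaussian targets, the remainder in Theorem 2.2 may dominate.

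## 5. Conclusion and Future Work

Two stages are the fewest with which (2) can satisfy the order conditions, but the best accuracy per gradient improves with every additional stage. The cosine methods approach the constant $4/(3\pi^4)$, and no algorithm with gradient or Hessian access improves on it uniformly in the dimension. Three quarters of this constant is the price of not knowing $\nabla\Delta U$.

We have not quantified how the remainder in Theorem 2.2 grows with $s$, which would determine the best number of stages for a finite budget. The corresponding constant for the underdamped dynamics also remains to be found.

## Appendix A. Proofs of Proposition 3.1 and Theorem 2.2

The first four derivatives of $f$ are bounded by $\ell$. The map $d^{-1}\Delta f$ is bounded by $\ell$ and is $\ell$-Lipschitz. The vectors $\omega_t$ and $b_i$ are $O(h^{1/2})$, and Gronwall's inequality gives $f(X_t)=O(1)$. None of these bounds depends on $d$.

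### A.1. One-Step Error

*Proof of Proposition 3.1.* Put $x=X_{t_n}$, and let $f,f',\dots$ denote values at $x$. Consider a displacement

$$
\delta=\sqrt2\,b+tf+\tilde b+O(h^2), \tag{9}
$$

where $t$ is deterministic with $|t|\le Ch$, and where $b=O(h^{1/2})$ and $\tilde b=O(h^{3/2})$ are odd. Taylor's formula gives

$$
\begin{aligned}
f(x+\delta)={}&f+\sqrt2f'b+tf'f+f''(b,b)\\
&+\Big\{f'\tilde b+\sqrt2\,tf''(f,b)+\tfrac{\sqrt2}3f'''(b,b,b)\Big\}+O(h^2).
\end{aligned}\tag{10}
$$

The expression in braces is odd and is $O(h^{3/2})$.

Since $f(X_{t_n+t})=f+\sqrt2f'\omega_t+O(h)$, the displacement $X_{t_n+t}-x$ has the form (9) with $b=\omega_t$ and $\tilde b=\sqrt2f'\int_0^t\omega_r\,\mathrm dr$.

Let $\widehat\Phi_i$ be the stages started from $x$. By induction on $i$, we have $f(\widehat\Phi_i)=f+\sqrt2f'b_i+O(h)$. Hence $\widehat\Phi_i-x$ has the form (9) with $b=b_i$, $t=h\sum_ja_{ij}$ and $\tilde b=\sqrt2\,hf'\sum_ja_{ij}b_j$.

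Now insert (10) into

$$
X_{t_{n+1}}-\widehat Y_{n+1}=\int_0^hf(X_{t_n+t})\,\mathrm dt-h\sum_iw_if(\widehat\Phi_i)-\vartheta h^2d^{-1}\Delta f .
$$

The first three terms of (10) cancel by the first three conditions in (3). The braces contribute an odd term $r_n=O(h^{5/2})$. Up to $O(h^3)$, what remains is the even term

$$
D_n=\int_0^hf''(\omega_t,\omega_t)\,\mathrm dt-h\sum_iw_if''(b_i,b_i)-\vartheta h^2d^{-1}\Delta f=O(h^2).
$$

To find its distribution, note that $\omega_{\tau h}=I_n(\mathbf 1_{[0,\tau]})/\sqrt d$ and that

$$
\int_0^1\mathbf 1_{[0,\tau]}\otimes\mathbf 1_{[0,\tau]}\,\mathrm d\tau=z\otimes z+K,\qquad \sum_iw_i\,g_i\otimes g_i=z\otimes z+R .
$$

The first identity is the relation $1-\max(\tau,\tau')=(1-\tau)(1-\tau')+\min(\tau,\tau')-\tau\tau'$. The second follows from (3).

Let $(\nu_k,\phi_k)$ be orthonormal eigenpairs of the trace-class operator $K-R$. Then $\sum_k\nu_k=\vartheta$ and $\sum_k\nu_k^2=c$. The vectors $\xi_k=h^{-1/2}I_n(\phi_k)$ are independent standard Gaussians, independent of the past, and

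$$
D_n=\frac{h^2}d\sum_k\nu_k\big(f''(\xi_k,\xi_k)-\Delta f\big).
$$

Thus $\mathbb E_nD_n=0$. For a symmetric matrix $S$, we have $\operatorname{Var}\langle\xi_k,S\xi_k\rangle=2\|S\|_F^2$. Applying this to each coordinate of $M^{1/2}f''$ proves (8). ∎

### A.2. Global Error

**Lemma A.1.** *Let $e_n=X_{t_n}-Y_n$ and $J_n=J_{t_n,t_{n+1}}$. Then $e_n=O(h^{3/2})$ and*

$$
e_{n+1}=J_ne_n+D_n+r_n+O(h^3). \tag{11}
$$

*Proof.* Induction over the stages gives $|\widehat\Phi_i-\Phi_i-e_n|\le Ch|e_n|$ pathwise. Hence $|\widehat Y_{n+1}-Y_{n+1}-e_n|\le Ch|e_n|$.

The vectors $D_n+r_n$ are martingale differences. For $p\ge2$, Burkholder's inequality, whose constant in Euclidean space does not depend on the dimension, gives

$$
\|e_n\|_{L^p}\le Ch\sum_{k<n}\|e_k\|_{L^p}+C_p(mh^4)^{1/2}+C_p\,mh^3 .
$$

The discrete Gronwall inequality yields $e_n=O(h^{3/2})$.

Since $f'$ is Lipschitz, we also have, with $x=X_{t_n}$,

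$$
\big|\widehat Y_{n+1}-Y_{n+1}-e_n-hf'(x)e_n\big|\le Ch|e_n|\Big(h+|e_n|+\max_i|\widehat\Phi_i-x|\Big)=O(h^3).
$$

Finally, $J_n=I+hf'(x)+O(h^{3/2})$. Combining these facts with Proposition 3.1 proves (11). ∎

*Proof of Theorem 2.2.* Let $J_{t,T}(y)$ be the Jacobian of the flow started from $y$ at time $t$, and put

$$
M_t(y)=\mathbb E\big[J_{t,T}(y)^\top J_{t,T}(y)\big].
$$

The noise is additive, so the first three derivatives of the flow solve linear ordinary differential equations pathwise. By Gronwall's inequality they are bounded by constants depending only on $\ell$ and $T$. Thus $M_t$ and its first two derivatives in $y$ are uniformly bounded. The Markov property gives

$$
M_t(X_t)=\mathbb E\big[J_{t,t'}^\top M_{t'}(X_{t'})J_{t,t'}\,\big|\,(W_r)_{r\le t}\big],\qquad t\le t'\le T. \tag{12}
$$

By (6), we also have $\Sigma(U)/d=\int_0^T\mathbb E\,\mathcal Q(M_t(X_t),X_t)\,\mathrm dt$.

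Write $\mathsf M_n=M_{t_n}(X_{t_n})$ and $\overline{\mathsf M}_n=M_{t_{n+1}}(X_{t_n})$. Substitute (11) into $\langle e_{n+1},\mathsf M_{n+1}e_{n+1}\rangle$ and use (12). This gives

$$
\begin{aligned}
\mathbb E\langle e_{n+1},\mathsf M_{n+1}e_{n+1}\rangle={}&\mathbb E\langle e_n,\mathsf M_ne_n\rangle+\mathbb E\langle D_n,\mathsf M_{n+1}D_n\rangle\\
&+2\,\mathbb E\big\langle e_n,J_n^\top\mathsf M_{n+1}(D_n+r_n)\big\rangle+O(h^{9/2}).
\end{aligned}\tag{13}
$$

*The cross term.* By Taylor's formula,

$$
J_n^\top\mathsf M_{n+1}=\overline{\mathsf M}_n+\sqrt2\,M_{t_{n+1}}'(X_{t_n})[\omega_h]+O(h).
$$

Against $D_n$, the first term contributes zero because $\mathbb E_nD_n=0$. The second contributes zero because $D_n$ is even and $\omega_h$ is odd. The rest contributes $O(h^{3/2}\cdot h\cdot h^2)$.

Against $r_n$, the first term again contributes zero, and the others contribute $O(h^{3/2}\cdot h^{1/2}\cdot h^{5/2})$. The cross term in (13) is therefore $O(h^{9/2})$.

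*The main term.* We have $\mathsf M_{n+1}=\overline{\mathsf M}_n+O(h^{1/2})$. By (12), also $M_t(X_t)=\overline{\mathsf M}_n+O(h^{1/2})$ for $t\in[t_n,t_{n+1}]$. For bounded $M$, the function $\mathcal Q$ is Lipschitz in both arguments, uniformly in $d$. Hence (8) gives

$$
\mathbb E\langle D_n,\mathsf M_{n+1}D_n\rangle=c\,h^3\int_{t_n}^{t_{n+1}}\mathbb E\,\mathcal Q(M_t(X_t),X_t)\,\mathrm dt+O(h^{9/2}).
$$

Sum (13) over $n<m$, using $e_0=0$ and $\mathsf M_m=I$. We obtain $\mathbb E|e_m|^2=c\,h^3\Sigma(U)/d+O(h^{7/2})$. Multiplying by $d$ undoes the rescaling. ∎

## Appendix B. Proofs of Proposition 3.2 and Theorem 2.3

*Proof of Proposition 3.2.* Choose an orthogonal projection $P$ of rank $s-1$ with $R=PRP$. Put $K^\perp=(I-P)K(I-P)$. Discarding the off-diagonal blocks gives

$$
\|K-R\|_F^2\ge\|K^\perp\|_F^2+\|P(K-R)P\|_F^2 .
$$

By the min–max principle, the $j$-th largest eigenvalue of $K^\perp$ is at least $\lambda_{s-1+j}$. Therefore $\|K^\perp\|_F^2\ge c_s'$ and $\operatorname{tr}K^\perp\ge\sum_{k\ge s}\lambda_k$.

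If $\operatorname{tr}R=\operatorname{tr}K$, then $\operatorname{tr}P(K-R)P=-\operatorname{tr}K^\perp$. The Cauchy–Schwarz inequality gives

$$
\|P(K-R)P\|_F^2\ge\frac{(\operatorname{tr}K^\perp)^2}{s-1},
$$

which proves the second claim. ∎

*Proof of Theorem 2.3.* The lower bounds follow from Proposition 3.2 and the remarks preceding it.

For $1\le k,l\le s-1$, the discrete cosine orthogonality relations are

$$
\sum_{i=1}^s\cos(k\pi\tau_i)=0,\qquad \frac2s\sum_{i=1}^s\cos(k\pi\tau_i)\cos(l\pi\tau_i)=\mathbf 1_{k=l}.
$$

For the functions (5), they give $\sum_iw_ig_i=z$ and

$$
R=\sum_{k<s}(\lambda_k+\delta_s)\,\psi_k\otimes\psi_k .
$$

Thus $\operatorname{tr}R=1/6$, which is the last condition in (3). The first two conditions are immediate. Moreover,

$$
\|K-R\|_F^2=\sum_{k\ge s}\lambda_k^2+(s-1)\delta_s^2=c_s .
$$

Replacing $\delta_s$ by zero and taking $\vartheta=\sum_{k\ge s}\lambda_k$ gives an admissible method with constant $c_s'$.

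It remains to study the dependence on $s$. For $p\in\{2,4\}$, summing a geometric series under the integral shows that

$$
F_p(s):=s^{p-1}\sum_{k\ge s}k^{-p}=\frac1{(p-1)!}\int_0^\infty y^{p-2}e^{-y}\,\frac{y/s}{1-e^{-y/s}}\,\mathrm dy .
$$

The function $x/(1-e^{-x})$ is strictly increasing and tends to $1$ as $x\downarrow0$. Hence $F_p(s)$ decreases strictly to $1/(p-1)$. It follows that

$$
\pi^4s^3c_s=F_4(s)+\frac s{s-1}F_2(s)^2
$$

decreases strictly to $\frac13+1$, and that $\pi^4s^3c_s'=F_4(s)\to\frac13$. ∎

*Proof of Remark 2.6.* Here the $j$-th coordinate of the $i$-th stage noise is $\sqrt h$ times a fixed odd functional $g_i$ of the $j$-th Brownian increment path, rescaled to $[0,1]$. Identify $L^2(0,1)$ with the Wiener integrals inside the $L^2$ space of scalar Wiener measure, and read (3) and (4) in this larger space. The proof of Proposition 3.2 is unchanged, so $c\ge c_s$.

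Appendix A uses Gaussianity of the $b_i$ only to compute the mean and variance of $D_n$. Write $D_n=\sum_{j,k}Q_{jk}\,\partial_j\partial_kf$, where

$$
Q=\int_0^h\omega_t\omega_t^\top\,\mathrm dt-h\sum_iw_ib_ib_i^\top .
$$

By (3), independence of the coordinates and oddness, the entries $Q_{jk}$ with $j\le k$ are centered and uncorrelated. For $j<k$ their variance is $c\,h^4/d^2$, exactly as in the Gaussian case. The $d$ diagonal entries have variance at most $Ch^4/d^2$.

Thus (8) holds up to an error $C\|M\|h^4/d$. Summing over the steps and undoing the rescaling adds $Ch^3$ to the remainder. ∎

## Appendix C. Proofs of Theorem 2.4 and Corollary 2.5

The argument combines two standard tools. One is Gaussian conditioning under adaptive linear observations, as in Bolthausen (2014). The other is a variance lower bound by integration by parts, as in Cacoullos (1982).

Fix $\rho\in(0,1/10)$, to be chosen in terms of $\eta$ at the end. Constants $C,c_0>0$ may depend on $\ell,T,\rho$ and may change from line to line. The notation $o(\cdot)$ refers to the limit

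- $N\to\infty$ and $d/N\to\infty$, for second-order queries;
- $N\to\infty$ and $d/N^2\to\infty$, for extended queries.

All estimates are uniform over algorithms.

### C.1. The Random Potential

For a vector $y$ and a symmetric matrix $H$, define the symmetric tensor

$$
(y\odot H)_{ijk}=y_iH_{jk}+y_jH_{ik}+y_kH_{ij}.
$$

The trace of a symmetric 3-tensor $\mathcal A$ is the vector with entries $\sum_j\mathcal A_{ijj}$. Direct computation gives

$$
\begin{gathered}
\|y\odot H\|\le3|y|\,\|H\|,\qquad \|y\odot H\|_F^2=3|y|^2\|H\|_F^2+6|Hy|^2,\\
\operatorname{tr}(y\odot H)=(\operatorname{tr}H)\,y+2Hy .
\end{gathered}\tag{14}
$$

Let $\mathcal S$ be the space of symmetric 3-tensors on $\mathbb R^d$, with the Frobenius inner product. Let $\theta=(G,v)$ be a standard Gaussian element of $\mathcal S\times\mathbb R^d$, independent of $B$ and of the seed. Define

$$
\mathcal A=\mathcal A_\theta=d^{-1/2}(G+v\odot I).
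$$

Fix a smooth compactly supported function $\chi$ that equals $1$ on $[0,36T]$, and set

$$
u_\theta(x)=\frac\mu2|x|^2-\varepsilon\,p_\theta(x),\qquad p_\theta(x)=\frac16\,\chi(|x|^2)\,\mathcal A_\theta(x,x,x).
$$

The function $p_\theta$ is linear in $\theta$. Its derivatives of order at most five are bounded by $C_\chi\|\mathcal A_\theta\|$, where $C_\chi$ depends only on $\chi$. We take

$$
\mu=\frac12\min\Big(\ell,\frac\rho T\Big),\qquad \varepsilon=\frac{\mu}{24C_\chi},\qquad \sigma=(1+2\rho)\,\frac{T\varepsilon^2}3 .
$$

Next put $k_0=\lceil\rho N\rceil$, $L=\lceil N/\rho\rceil$ and $\mathcal K=\{k_0+1,\dots,k_0+N+L\}$. The vectors

$$
\xi_k=\int_0^T\sqrt{2/T}\,\sin(k\pi t/T)\,\mathrm dB_t
$$

are independent with law $\mathcal N(0,I/d)$. Let $\Xi$ be the matrix with columns $\xi_k$, $k\in\mathcal K$. Define the events

$$
\begin{aligned}
\Omega_1&=\big\{\|\mathcal A\|\le12,\ \ \|\mathcal A\|_F^2\le(1+\rho)d^2/6\big\},\\
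\Omega_2&=\Big\{\sup_{t\le T}|B_t|\le3\sqrt T,\ \ \Xi^\top\Xi\succeq(1-\rho)I\Big\},
\end{aligned}
$$

and let $\Omega_0=\Omega_1\cap\Omega_2$.

**Lemma C.1.** *When $N$ and $d/N$ are large enough, the following hold.*

1. *$\mathbb P(\Omega_0^c)\le Ce^{-c_0d}$. For each fixed $a$, $\mathbb Ee^{a\|\mathcal A\|}$ is bounded uniformly in $d$.*
2. *For $\theta\in\Omega_1$, the potential $U_\theta=d\,u_\theta(\cdot/\sqrt d)$ lies in $\mathcal U_d(\ell)$. It satisfies $\nabla U_\theta(0)=0$, $\frac\mu2I\preceq\nabla^2U_\theta\preceq\frac{3\mu}2I$ and $\Sigma(U_\theta)\le\sigma d$.*
3. *On $\Omega_0$, for all $t\le T$, we have $|X_t|\le5\sqrt T$, $\|J_{t,T}\|\le1$ and $\|J_{t,T}-I\|\le\rho$.*

*Proof.* For unit vectors $x,y,y'$, the centered Gaussian variable $G(x,y,y')$ has variance at most one. A $\frac16$-net of the sphere with at most $13^d$ points gives $\mathbb E\|G\|\le2\sqrt{6d\log13}$. Hence $\mathbb E\|\mathcal A\|<11$. The function $\theta\mapsto\|\mathcal A_\theta\|$ is $\sqrt{10/d}$-Lipschitz, so Gaussian concentration gives the required tail bound and exponential moments.

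The variable $\|G\|_F^2$ is chi-squared with $\binom{d+2}3$ degrees of freedom, and $\|v\odot I\|_F\le3\sqrt d\,|v|$. These facts handle the second condition in $\Omega_1$.

Doob's inequality gives $\mathbb E\sup_t|B_t|\le2\sqrt T$. Gaussian concentration then gives $\mathbb P(\sup_t|B_t|>3\sqrt T)\le e^{-d/2}$. The least singular value of $\Xi$ is at least $1-\sqrt{(N+L)/d}-a$ with probability at least $1-e^{-da^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). This proves part 1.

On $\Omega_1$, the derivatives of $\varepsilon p_\theta$ are bounded by $\mu/2$. This gives membership in $\mathcal U_d(\ell)$ and the Hessian bounds, and clearly $\nabla u_\theta(0)=0$. Convexity gives $\|J_{t,T}\|\le1$, and then $\|J_{t,T}-I\|\le2\mu T\le\rho$. On $\Omega_0$, Gronwall's inequality gives $|X_t|\le3\sqrt{2T}\,e^{\rho}\le5\sqrt T$. This proves part 3.

In the ball of radius $5\sqrt T$ we have $f''=\varepsilon\mathcal A$, and $\|f''\|\le\mu$ everywhere. So for each fixed $\theta\in\Omega_1$ and large $d$,

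$$
\Sigma(U_\theta)/d\le2T\big(\varepsilon^2d^{-2}\|\mathcal A\|_F^2+\mu^2\,\mathbb P(\Omega_2^c)\big)\le\sigma .
$$

This completes part 2. ∎

### C.2. The Information Available to the Algorithm

Run the algorithm on $u_\theta$, and let $x_1,\dots,x_N$ be its query points. By the product rule, the answer to a second-order query at $x$ is a function of $x$ and $\mathcal A(x,\cdot,\cdot)$. The answer to an extended query is a function of these and $\operatorname{tr}\mathcal A$.

Let $\mathcal G$ be the $\sigma$-field generated by $B$, the seed and the matrices $\mathcal A(x_i,\cdot,\cdot)$. In the extended case, include $\operatorname{tr}\mathcal A$ as well. The query points and the output are $\mathcal G$-measurable.

Let $\mathcal H$ be the space of directions $\dot\theta$ such that $\mathcal A_{\dot\theta}(x_i,\cdot,\cdot)=0$ for all $i$. In the extended case, require also that $\operatorname{tr}\mathcal A_{\dot\theta}=0$.

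**Lemma C.2.** *The projection of $\theta$ onto $\mathcal H^\perp$ is $\mathcal G$-measurable. Conditionally on $\mathcal G$, its projection onto $\mathcal H$ is a standard Gaussian element of $\mathcal H$.*

*Proof.* Condition on $B$ and the seed, and argue by induction on the observations. Given the earlier observations, the next one is a known linear function of the unobserved component of $\theta$, which is standard Gaussian on a known subspace. Observing it reveals exactly the projection of that component onto the orthogonal complement of the kernel. The projection onto the kernel is independent of this and remains standard Gaussian. ∎

### C.3. A Test Vector

All choices in this subsection are made $\mathcal G$-measurably. Let $V$ be an $N$-dimensional subspace containing $x_1,\dots,x_N$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Put

$$
\Lambda=\sum_{k\in\mathcal K}\lambda_k\,\xi_k\xi_k^\top,\qquad \gamma_j=\lambda_{k_0+N+j}\quad(1\le j\le L).
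$$

Let $q_1,\dots,q_L\in V^\perp$ be orthonormal eigenvectors of the compression of $\Lambda$ to $V^\perp$, belonging to its $L$ largest eigenvalues in decreasing order.

On $\Omega_2$, the $i$-th largest eigenvalue of $\Lambda$ is at least $(1-\rho)\lambda_{k_0+i}$ for $i\le N+L$. Since $V^\perp$ has codimension $N$, Cauchy interlacing gives

$$
\langle q_j,\Lambda q_j\rangle\ge(1-\rho)\gamma_j\qquad\text{on }\Omega_2. \tag{15}
$$

Define

$$
H=\sum_{j=1}^L\gamma_j\,q_jq_j^\top+\beta\,\Pi,\qquad
\beta=\begin{cases}\dfrac{\sum_j\gamma_j}{N+1}&\text{for second-order queries},\\[3mm]-\dfrac{\sum_j\gamma_j}{d-N+2}&\text{for extended queries}.\end{cases}
$$

Let $\beta_+=\max(\beta,0)$, and let $H_+\succeq0$ be defined like $H$ with $\beta_+$ in place of $\beta$. Both matrices have norm at most $CN^{-2}$. Set

$$
\Gamma=\sum_j\gamma_j^2+\beta_+\sum_j\gamma_j .
$$

The numbers $\gamma_j$, $\beta$ and $\Gamma$ are deterministic. With $a=1+\rho$ and $b=1+\rho+1/\rho$, convergence of Riemann sums gives

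$$
N^3\sum_j\gamma_j^2\to\frac{a^{-3}-b^{-3}}{3\pi^4},\qquad N\sum_j\gamma_j\to\frac{a^{-1}-b^{-1}}{\pi^2}.
$$

Therefore $N^3\Gamma$ converges to a number $\Gamma_\rho>0$, and

$$
\lim_{\rho\to0}\Gamma_\rho=\begin{cases}c_*&\text{for second-order queries},\\ c_*/4&\text{for extended queries}.\end{cases} \tag{16}
$$

Let $F$ be the orthogonal complement of $V\oplus\operatorname{span}(q_1,\dots,q_L)$. Let $P_F$ be the projection onto $F$, and let $(y_\alpha)$ be an orthonormal basis of $F$. Define

$$
\dot\theta_\alpha=\big(y_\alpha\odot(H-\beta I),\ \beta y_\alpha\big),\qquad \Psi=\sum_\alpha\langle\theta,\dot\theta_\alpha\rangle\,y_\alpha .
$$

**Lemma C.3.** *Each $\dot\theta_\alpha$ lies in $\mathcal H$. Moreover, $\mathbb E[\Psi\mid\mathcal G]=0$ and $\mathbb E|\Psi|^2\le(3+o(1))\,d\,\Gamma$.*

*Proof.* We have $\mathcal A_{\dot\theta_\alpha}=d^{-1/2}\,y_\alpha\odot H$. Its contraction with $x_i$ vanishes, because $\langle y_\alpha,x_i\rangle=0$ and $Hx_i=0$.

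In the extended case, $Hy_\alpha=\beta y_\alpha$ and (14) give

$$
\operatorname{tr}(y_\alpha\odot H)=\Big(\sum_j\gamma_j+(d-N+2)\beta\Big)y_\alpha=0 .
$$

Thus $\dot\theta_\alpha\in\mathcal H$ in both cases. Lemma C.2 now gives $\mathbb E[\Psi\mid\mathcal G]=0$ and $\mathbb E[|\Psi|^2\mid\mathcal G]=\sum_\alpha|\dot\theta_\alpha|^2$.

The matrix $H-\beta I$ has eigenvalue $\gamma_j$ on $q_j$, eigenvalue $-\beta$ on $V$ and eigenvalue $0$ on $F$. By (14),

$$
|\dot\theta_\alpha|^2=3\sum_j\gamma_j^2+(3N+1)\beta^2 .
$$

For second-order queries this is at most $3\Gamma$. For extended queries it equals $3\Gamma+O(N^{-1}d^{-2})=(3+o(1))\Gamma$. There are at most $d$ indices $\alpha$. ∎

### C.4. Correlation with the Exact Solution

**Lemma C.4.** *We have* $\mathbb E\langle X_T,\Psi\rangle\ge\big((1-\rho)^2-o(1)\big)\,\varepsilon T^2\sqrt d\;\Gamma$.

*Proof.* For a fixed Brownian path, $X_T$ is a continuously differentiable function of $\theta$. Its directional derivatives are

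$$
\partial_{\dot\theta}X_T=\varepsilon\int_0^TJ_{t,T}\,\nabla p_{\dot\theta}(X_t)\,\mathrm dt .
$$

Put $\mathcal D=\sum_\alpha\langle y_\alpha,\partial_{\dot\theta_\alpha}X_T\rangle$. For every $\theta$, Gronwall's inequality and (14) give

$$
|X_T|\le Ce^{C\|\mathcal A\|}\sup_t|B_t|,\qquad |\partial_{\dot\theta_\alpha}X_T|\le Cd^{-1/2}e^{C\|\mathcal A\|}. \tag{17}
$$

Conditionally on $\mathcal G$, the path $B$ and the vectors $y_\alpha$ and $\dot\theta_\alpha$ are fixed. By Lemmas C.2 and C.3 and the bounds (17), Gaussian integration by parts on $\mathcal H$ applies and gives

$$
\mathbb E\langle X_T,\Psi\rangle=\mathbb E\,\mathcal D .
$$

By (17) and Lemma C.1, the contribution of $\Omega_0^c$ to $\mathbb E\mathcal D$ is at most $C\sqrt d\,e^{-c_0d}=o(\sqrt d\,\Gamma)$ in absolute value. It therefore suffices to bound $\mathcal D$ from below on $\Omega_0$.

*Reduction to a quadratic form.* On $\Omega_0$ the path stays inside the region where $\chi=1$. There,

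$$
\nabla p_{\dot\theta_\alpha}(x)=d^{-1/2}\Big(\tfrac12\langle x,Hx\rangle\,y_\alpha+\langle y_\alpha,x\rangle\,Hx\Big).
$$

Summing over $\alpha$ yields

$$
\mathcal D=\frac{\varepsilon}{\sqrt d}\int_0^T\Big(\tfrac12\langle X_t,HX_t\rangle\operatorname{tr}(P_FJ_{t,T})+\langle P_FX_t,\,J_{t,T}HX_t\rangle\Big)\mathrm dt .
$$

By Lemma C.1,

$$
(1-\rho)(d-N-L)\le\operatorname{tr}(P_FJ_{t,T})\le d .
$$

The second term of the integrand is at most $CN^{-2}=o(dN^{-3})$ in absolute value. For second-order queries, $H=H_+$. For extended queries, $\|H-H_+\|\le C/(Nd)=o(N^{-3})$, which is the only place where $d/N^2\to\infty$ is used. Hence, on $\Omega_0$,

$$
\mathcal D\ge\frac{\varepsilon\sqrt d}2\bigg[(1-\rho-o(1))\int_0^T\langle X_t,H_+X_t\rangle\,\mathrm dt-o(N^{-3})\bigg]. \tag{18}
$$

*Bounding the quadratic form.* Integration by parts in time gives the cosine coefficients of the path:

$$
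\int_0^TX_t\,\sqrt{2/T}\,\cos(k\pi t/T)\,\mathrm dt=-T\sqrt{\lambda_k}\,\big(\sqrt2\,\xi_k+\zeta_k\big),
$$

where $\zeta_k=\int_0^T\sqrt{2/T}\,\sin(k\pi t/T)\,f(X_t)\,\mathrm dt$. On $\Omega_0$, Bessel's inequality gives $\sum_k|\zeta_k|^2\le\int_0^T|f(X_t)|^2\,\mathrm dt\le C$.

Apply Bessel's inequality to $H_+^{1/2}X_t$, keeping only the modes in $\mathcal K$, and then use the triangle inequality. We obtain

$$
\Big(\int_0^T\langle X_t,H_+X_t\rangle\,\mathrm dt\Big)^{1/2}\ge\sqrt2\,T\,\big(\operatorname{tr}H_+\Lambda\big)^{1/2}-C\big(\lambda_{k_0}\|H_+\|\big)^{1/2}.
$$

The last term is $O(N^{-2})=o(\Gamma^{1/2})$. Since $\Lambda\succeq0$ and $q_j\in V^\perp$, inequality (15) gives

$$
\operatorname{tr}H_+\Lambda\ge\sum_j(\gamma_j+\beta_+)\langle q_j,\Lambda q_j\rangle\ge(1-\rho)\Gamma .
$$

The integral in (18) is therefore at least $2T^2(1-\rho-o(1))\Gamma$. Substituting this into (18) proves the lemma. ∎

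### C.5. Completion of the Proofs

*Proof of Theorem 2.4.* Let $\bar A$ be the projection of the output $A$ onto the ball of radius $5\sqrt T$. On $\Omega_0$ this ball contains $X_T$, so $|X_T-\bar A|\le|X_T-A|$ there. By (17) and Lemma C.1,

$$
\mathbb E|X_T-\bar A|^2\le\mathbb E\big[|X_T-A|^2\mathbf 1_{\Omega_1}\big]+Ce^{-c_0d}.
$$

The vector $\bar A$ is bounded and $\mathcal G$-measurable, so $\mathbb E\langle\bar A,\Psi\rangle=0$. The Cauchy–Schwarz inequality and Lemmas C.3 and C.4 give

$$
\mathbb E|X_T-\bar A|^2\ge\frac{\big(\mathbb E\langle X_T,\Psi\rangle\big)^2}{\mathbb E|\Psi|^2}\ge\big((1-\rho)^4-o(1)\big)\,\frac{\varepsilon^2T^4\,\Gamma}3 .
$$

Since $\theta$ is independent of the path and the seed, some fixed $\theta\in\Omega_1$ satisfies

$$
\mathbb E|X_T-A|^2\ge\bigg(\frac{(1-\rho)^4}{1+2\rho}\,\Gamma_\rho-o(1)\bigg)\,\sigma\,\Big(\frac TN\Big)^3 .
$$

By Lemma C.1, the potential $U_\theta$ has all the other required properties. In view of (16), choose $\rho$ small in terms of $\eta$, and then choose $N_0$ large. Multiplying by $d$ undoes the rescaling and proves both statements. ∎

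*Proof of Corollary 2.5.* We return to the original variables. Suppose that $\gamma$ is attainable with second-order queries. Applying (7) to the potential from Theorem 2.4 gives

$$
(1-\eta)\,c_*\,\sigma\le\gamma\sigma+\epsilon_N
$$

for all large $N$. Since $\sigma$ does not depend on $N$, letting $N\to\infty$ and then $\eta\to0$ shows that $\gamma\ge c_*$. This also covers gradient queries. The same argument gives $\gamma\ge c_*/4$ for extended queries.

Conversely, run the $s$-stage cosine method with $m=\lfloor N/s\rfloor$ steps. Theorem 2.2 and the bound $\Sigma(U)\le2T\ell^2e^{2\ell T}d$ give

$$
\limsup_{N\to\infty}\ \sup_{d}\ \sup_{U\in\mathcal U_d(\ell)}\ \frac1d\bigg[\Big(\frac NT\Big)^3\mathbb E|X_T-Y_m|^2-c_*\Sigma(U)\bigg]\le2T\ell^2e^{2\ell T}\,(s^3c_s-c_*).
$$

By Theorem 2.3, the right-hand side tends to zero as $s\to\infty$. Letting $s=s(N)$ tend to infinity slowly enough shows that $c_*$ is attainable with gradient queries.

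For extended queries, use the method with constant $c_s'$. It makes at most $s+1$ queries per step, and $(s+1)^3c_s'\to c_*/4$. The same argument shows that $c_*/4$ is attainable. ∎
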